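# Polynomial Convergence Conditions for Totally Unimodular Programs and an Exponential Maximum Flow Example for the Kuhn-Tucker Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the number of steps taken by the Kuhn-Tucker algorithm of Rosen and Schultz on network programs. Without its anti-zigzagging tolerance the algorithm is Euclidean steepest feasible descent, which is finite on linear programs. We show that its worst case on maximum flow problems with $n$ arcs is $2^{\Theta(n)}$ steps, even for acyclic networks with unit capacities and a zero starting flow. The lower bound persists for arbitrary step lengths and exponentially small tolerances. We also give conditions on the tolerances which are sufficient for a linear rate, independent of the costs and right hand sides, on every totally unimodular linear program with a bounded feasible set. A variant which meets these conditions and includes gradient projection steps solves such programs exactly in a strongly polynomial number of steps. Finally, the least squares primal-dual algorithm for minimum cost flow is shown to be exponential.

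## 1. Introduction

Algorithms which look only at the active constraints may converge to a point which is not a solution (Wolfe [1972]). The usual remedy, due to Zoutendijk [1960], is to treat every constraint within a tolerance $\varepsilon$ as active. Schultz [1971] used this device to prove convergence of an algorithm of Rosen [1965], whose direction is the least squares residual of the Kuhn Tucker conditions. For a linear objective the device appears to be superfluous, since the algorithm without it is finite. This paper shows that on network programs the tolerance makes the difference between polynomially and exponentially many steps.

The algorithm without a tolerance has been proposed several times for linear programming. It is essentially the steepest descent gravitational method of Chang and Murty [1989] and the least squares primal-dual algorithm of Barnes et al. [2002], which Gopalakrishnan et al. [2011] specialized to networks. It is also the linear case of the exact gradient flow algorithm of Langlois, Onwunta and Darbon [2026]. Morin, Prabhu and Zhang [2001] proved an exponential lower bound for the gravitational method on general linear programs.

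We know of no such bound for network matrices, and there are reasons to expect a polynomial one. Steepest descent in the $\ell_1$ norm along elementary vectors is strongly polynomial for maximum flow (Edmonds and Karp [1972]), for minimum cost flow (Goldberg and Tarjan [1989]), and for totally unimodular programs (see Ekbatani, Natura and Végh [2022]). The bad networks of Zadeh [1973] for other methods use exponentially large data. With $n$ arcs of unit capacity, every augmenting path rule finishes in $n$ steps. Our main result, Theorem 3.3, is that on such networks Euclidean steepest descent can need $2^{\Omega(n)}$ steps to pass one percent of the maximum flow.

Section 2 contains the definitions and the conditions on an algorithm. In section 3 we derive rates of convergence from these conditions and state the lower bound. Section 4 gives an algorithm which meets the conditions and examines Schultz's own rule. The lower bound is proved in sections 5 and 6. The last section treats the dual of the minimum cost flow problem, for every $\ell_r$ normalization with $1<r<\infty$. Throughout we count steps rather than arithmetic operations.

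## 2. The Minimization Problem and Notation

We consider

(2.1) $\qquad \min f(x),\quad x\in X=\{x\in R^n \mid a_ix\le b_i,\ i=1,\dots,m\},$

where $X$ is nonempty and compact and $\|a_i\|=1$. An equation counts as two inequalities. The function $f$ is convex and its gradient has Lipschitz constant $L$. In the linear case $f(x)=cx$ and $L=0$. Norms are Euclidean and primes denote transposes. Let $U$ be the set of solutions, and put

$$g(x)=f(x)-\min_X f,\qquad s_i(x)=b_i-a_ix,\qquad I(x,\varepsilon)=\{i\mid s_i(x)\le\varepsilon\}.$$

Let $v=v(x,\varepsilon)$ be the shortest vector of the form

(2.2) $\qquad v=\nabla f(x)+\sum_{i\in I(x,\varepsilon)}u_ia_i,\quad u_i\ge0.$

The optimality conditions for this least squares problem are

(2.3) $\qquad a_iv\ge0,\quad u_i\,a_iv=0,\quad i\in I(x,\varepsilon).$

Hence $\nabla f(x)v=\|v\|^2$. Also $v(x,0)=0$ exactly when $x\in U$, and $\|v(x,\varepsilon)\|$ is nonincreasing in $\varepsilon$. From 2.2,

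(2.4) $\qquad -\nabla f(x)z\le\|v\|\,\|z\|\quad$ whenever $a_iz\le0$ for all $i\in I(x,\varepsilon)$.

(2.5) **Definition.** A *Kuhn Tucker step with tolerance $\varepsilon$* goes from $x\in X$ to a point $x-\lambda v(x,\varepsilon)\in X$ with $\lambda>0$. For linear $f$, *steepest feasible descent* takes such steps with $\varepsilon=0$ and $\lambda$ maximal until $v=0$.

Remark: Steepest feasible descent never repeats an active set. By 2.3 the old multipliers are still admissible after a step, while the old $v$ violates 2.3 at the blocking constraint. Thus $\|v\|$ decreases strictly. The argument also applies to an unbounded polyhedron, where the last step may be a ray.

Following Brunsch and Röglin [2013], let $\delta\in(0,1]$ be such that

(2.6) the distance from any $a_i$ to the span of any set of normals is either $0$ or at least $\delta$.

If the normals are obtained by scaling the rows of an integer matrix with subdeterminants at most $\Delta$ in absolute value, Cramer's rule allows $\delta=1/(n\Delta^2)$. We call the program *totally unimodular* when $\Delta=1$, and then take $\delta=1/n$.

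The maximum flow problem is totally unimodular. Its variables are the flows on the $n$ arcs. They lie between $0$ and the capacities and are conserved at every node other than the source and sink. No arc enters the source. The vector $c$ is $-1$ on arcs leaving the source and $0$ elsewhere, so the value of a flow is $-cx$.

If $v(x,\varepsilon)\ne0$, then a move of length $\varepsilon$ along $-v$ is feasible by 2.3. It lowers $f$ by at least $\varepsilon\|v\|-L\varepsilon^2/2$. This suggests the function

(2.7) $\qquad \Psi(x)=\sup_{\varepsilon\ge0}\ \big[\varepsilon\|v(x,\varepsilon)\|-L\varepsilon^2/2\big].$

Let an algorithm generate $x_1,x_2,\dots$ in $X$, let some of its steps be designated *major*, and fix $0<\theta\le1$. Our conditions are:

(2.8) At every step $f(x_{j+1})\le f(x_j)$.

(2.9) At every major step $f(x_j)-f(x_{j+1})\ge\theta\,\Psi(x_j)$.

For finite termination we shall also use:

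(2.10) At the start of every major step, $f(x_j)$ equals the value of $f$ at some vertex of $X$.

## 3. Convergence Theorems

Schultz distinguished methods which use the whole feasible set, such as the conditional gradient algorithm, from methods which use only nearby constraints. The following lemma compares the two classes. Its proof uses the conformal decomposition of Rockafellar [1969], in the manner familiar from capacity scaling and augmentation algorithms (see De Loera, Hemmecke and Lee [2015]). Put $\rho=\delta/(2n)$.

(3.1) **Lemma.** For any $x,y\in X$ there is an $\varepsilon$ with $0\le\varepsilon\le\|y-x\|$ such that $\varepsilon\|v(x,\varepsilon)\|\ge\rho\,\nabla f(x)(x-y)$.

Proof: We may suppose that the right side is positive. Consider the cone of all $z$ such that, for each $i$, $a_iz$ is zero or has the sign of $a_i(y-x)$. It is pointed because $X$ is bounded. So $y-x$ is a sum of at most $n$ vectors on its extreme rays, and one of them, $z$, has $-\nabla f(x)z\ge\nabla f(x)(x-y)/n$.

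The sign conditions give $|a_iz|\le|a_i(y-x)|$ and $x+z\in X$. Since $z$ is orthogonal to $n-1$ independent normals, 2.6 shows that each $|a_iz|$ is $0$ or at least $\delta\|z\|$. They are not all $0$, so $\delta\|z\|\le\|y-x\|$.

Take $\varepsilon=\delta\|z\|/2$. If $a_iz>0$ then $s_i(x)\ge a_iz>\varepsilon$. Thus 2.4 applies and gives $\varepsilon\|v\|\ge-(\delta/2)\nabla f(x)z$.

Q.E.D.

(3.2) **Theorem** (Sufficiency)

Suppose an algorithm satisfies 2.8 and 2.9.

(a) If $f$ is linear, each major step multiplies $g$ by at most $1-\theta\rho$.

(b) If $g(x)\ge\frac\mu2\,\mathrm{dist}(x,U)^2$ on $X$, where $0<\mu\le L$, each major step multiplies $g$ by at most $1-\theta\rho^2\mu/(4L)$.

(c) If the program is linear and totally unimodular and 2.10 holds, then only $O(\theta^{-1}mn^3\log m)$ major steps start outside $U$. The costs and right hand sides may be arbitrary real numbers.

Proof: Apply 3.1 with $y$ the solution nearest to $x$. By convexity $\nabla f(x)(x-y)\ge g(x)$. Using the tolerance $t\varepsilon$ in 2.7 we obtain

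$$\Psi(x)\ge t\rho\,g(x)-Lt^2\|y-x\|^2/2,\qquad 0\le t\le1.$$

The choices $t=1$ and $t=\rho\mu/(2L)$ prove (a) and (b).

For (c), scale the constraints so that their matrix is totally unimodular, with right hand sides $\hat b_i$. Inverses of bases then have entries $0,\pm1$. By 2.10, the gap at the start of a major step is a combination of the $mn$ numbers $c_l\hat b_i$ with coefficients $0,\pm1,\pm2$.

Suppose $N$ such gaps are positive and each is at most half the preceding one. Their $2^N$ subset sums are distinct, so $2^N\le(4N+1)^{mn}$ and $N=O(mn\log m)$. (This is a form of Goemans' lemma; see Radzik [1992].) By (a), the gap is halved in every $\lceil2n^2/\theta\rceil$ major steps.

Q.E.D.

We now state that tolerances cannot be dispensed with, even when the data are as simple as possible.

(3.3) **Theorem** (Necessity of tolerances)

There is an integer $C$ such that for every $k\ge1$ there is an acyclic network with at most $Ck$ arcs and the following property. Assign any capacities in $[1,2]$. Starting from the zero flow, take fewer than $2^k$ Kuhn Tucker steps, with any lengths and any tolerances in $[0,2^{-Ck}]$. Then the value of the resulting flow is at most $1/100$ of the maximum.

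The proof occupies sections 5 and 6. By the remark after 2.5, steepest feasible descent takes at most $3^n$ steps on a network with $n$ arcs. Its worst case for unit capacities is therefore $2^{\Theta(n)}$.

The theorem also shows that no choice of tolerances can replace the factor $1/\delta$ in the step count of 3.2(a) by a power of $\log(1/\delta)$.

(3.4) **Corollary.** There are linear programs with $O(k)$ variables and constraints and with $\delta\ge2^{-O(k)}$ on which every sequence of Kuhn Tucker steps from the origin to a solution has at least $2^k$ steps, whatever the tolerances.

Proof: Take the network of 3.3 with unit capacities, and let $\beta=2^{-Ck}/(2n)$. Add a variable $w$ of zero cost, with constraints $w\ge0$ and $w-\beta cx\le2n\beta$. After the last row is divided by $\beta$, the matrix is integral with subdeterminants at most $n+1/\beta$. This gives the bound on $\delta$.

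When $w=0$ the first new constraint is active and the second has slack at most $2^{-Ck}$. If the tolerance admits both, then $v=0$, since a positive combination of their normals is $(-c,0)$. Otherwise the step leaves $w=0$ and is a step for the network with tolerance below $2^{-Ck}$. Thus 3.3 applies.

Q.E.D.

## 4. A Kuhn Tucker Algorithm

Condition 2.9 can be met without any parameters.

THE ALGORITHM

Let $x\in X$ be given.

(4.1) Step 1. (Used only for linear $f$.) Project $c$ orthogonally on $\{z\mid a_iz=0,\ i\in I(x,0)\}$. If the projection is not zero, move against it as far as $X$ allows and repeat step 1.

(4.2) Step 2. If $v(x,0)=0$, terminate.

(4.3) Step 3. For each $\varepsilon\in\{0,s_1(x),\dots,s_m(x)\}$ minimize $f$ on the feasible part of the ray from $x$ along $-v(x,\varepsilon)$. Move to the best point found and return to step 1.

Step 1 is the gradient projection step of Rosen [1960], with no constraint released.

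(4.4) **Theorem.** With step 3 as its major step, the algorithm satisfies 2.8 and 2.9 with $\theta=1$. It solves every totally unimodular linear program 2.1 in $O(mn^4\log m)$ steps.

Proof: Condition 2.8 is clear. Step 3 tries every set $I(x,\varepsilon)$, so it gains at least $\Psi(x)$. Each move in step 1 increases the rank of the active normals, so there are at most $n$ such moves in succession. After them $f$ is constant on the smallest face containing $x$, which gives 2.10. Now apply 3.2(c).

Q.E.D.

Schultz's rule has two parameters $\varepsilon,p>0$. It takes the tolerance $\varepsilon_j=2^{-t}\varepsilon$ for the least integer $t\ge0$ such that $\|v(x_j,\varepsilon_j)\|^2\ge2^{-t}p$, and then searches the ray.

(4.5) **Theorem.**

(a) Fix $\varepsilon$ and $p$, or choose them in any way subject to $p=\varepsilon$. Then Schultz's algorithm needs at least $2^k$ steps on the network of 3.3 when all capacities equal a suitable integer of $O(k)$ digits.

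(b) On a totally unimodular linear program with integral $c\ne0$, let $\varepsilon\ge\mathrm{diam}\,X$ and $p\le1/n$. Then every step of Schultz's algorithm satisfies 2.9 with $\theta=1/(2\sqrt n\,\|c\|)$. For maximum flow, every step therefore multiplies the gap by at most $1-1/(4n^3)$.

Proof: (a) Always $\varepsilon_j\le\varepsilon$, and if $p=\varepsilon$ then $\varepsilon_j\le\|v\|^2\le\|c\|^2\le n$. Multiplying flows, capacities and tolerances by a common factor preserves Kuhn Tucker steps, so 3.3 applies.

(b) Suppose $v(x,\bar\varepsilon)\ne0$. The minimum of $cz$ subject to $a_iz\le0$ for $i\in I(x,\bar\varepsilon)$ and $|z_l|\le1$ for all $l$ is then negative. It is attained at an integral point, so 2.4 gives $\|v\|\ge1/\sqrt n$.

The rule therefore accepts the first tolerance with $v\ne0$, and gains at least $\varepsilon_j/\sqrt n$. Any $\bar\varepsilon$ with $v(x_j,\bar\varepsilon)\ne0$ is at most $\mathrm{diam}\,X\le\varepsilon$, and hence at most $2\varepsilon_j$. So $\Psi(x_j)\le2\varepsilon_j\|c\|$. For maximum flow use $\|c\|\le\sqrt n$ and 3.2(a).

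Q.E.D.

Remark: We have not decided whether some choice of $\varepsilon$ and $p$ makes Schultz's rule polynomial on totally unimodular programs with large costs.

## 5. A Path with Exponentially Many Oscillations

We first construct a bad path on an orthant with one upper bound, in a metric which is sparse and close to the Euclidean one. The variables are arranged in levels, each with one *clock* and four *timers*. A pulse from one level charges the timers of the next. These run out in two closely spaced pairs, and each pair produces a new pulse.

Put $\zeta=10^{-4}$ and $(d_1,d_2,d_3,d_4)=(2+\zeta,\,2,\,1+\zeta,\,1)$. For $w=(t,z_1,z_2,z_3,z_4)$ define a number $Y$ and a $5\times5$ matrix $K$ by

(5.1) $\qquad Y=5(z_1-z_2+z_3-z_4),\qquad Kw=(t,\ Y-d_1t,\ \dots,\ Y-d_4t).$

Let $q=(q_0,\dots,q_k)$ with each $q_i\in R^5$. Let $E$ be the symmetric block matrix with $K$ in the positions $(i,i-1)$, $K'$ in the positions $(i-1,i)$, and zeros elsewhere. Fix $\eta>0$ with

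(5.2) $\qquad 400\,\eta^2\|K\|^2\le\zeta.$

Then $H=I-\eta E$ is positive definite. Let $e$ have first block $(1,1,0,0,0)$ and all other blocks zero. Call the second coordinate of $q_0$ the *trigger*, and fix $\kappa\in[1,2]$.

Consider minimizing $-eq$ subject to $q\ge0$ and to the upper bound $\kappa$ on the trigger. Apply steepest feasible descent from the origin in the variables $H^{1/2}q$, letting a step with parameter $\lambda$ take time $\lambda$. This gives a path $q(\tau)$, $0\le\tau\le40$, with finitely many linear pieces. (If the method stops, we continue the path as a constant.)

Statements about derivatives will refer to the interiors of the pieces. By 2.2 and 2.3, with $h=e+\eta E\dot q$,

(5.3) $\qquad \dot q_\nu=h_\nu$, except that $\dot q_\nu=0$ when $q_\nu$ is at a bound and $h_\nu$ points outward.

In particular $\dot qH\dot q=e\dot q$, so $\|\dot q\|\le3$.

Write $w_i=\eta^{-i}q_i$, and let $t_i$ and $Y_i$ be its clock and its value of $Y$. Block $i$ of $h$, divided by $\eta^i$, is

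$$f_i+\eta^2K'\dot w_{i+1},$$

where $f_0=(1,1,0,0,0)$, $f_i=K\dot w_{i-1}$ for $i\ge1$, and $w_{k+1}=0$. By 5.3, $\|\dot w_i\|\le\|f_i\|+\eta^2\|K\|\,\|\dot w_{i+1}\|$. Since $\|f_{i+1}\|\le\|K\|\,\|\dot w_i\|$, downward induction on $i$ gives $\|\d w_i/\d\tau\|\le2\|f_i\|$. The reaction of each level on the preceding one is therefore small:

(5.4) $\qquad \|\eta^2K'\dot w_{i+1}\|\le4\eta^2\|K\|^2\|f_i\|\le\zeta\|f_i\|/100.$

(5.5) **Definition.** Level $i$ is *regular* if $\dot t_i>0$ throughout and, with $t_i$ as the independent variable, the following hold.

- The slope $F_i=dY_i/dt_i$ lies in $[3,12]$ on finitely many intervals, called *pulses*, and in $[-0.1,0.1]$ elsewhere.
- Each pulse of length $\ell$ is followed, before the path ends, by an interval of length $16\ell$ without a pulse.

(5.6) **Lemma.** For $0\le i\le k$, level $i$ is regular and has $2^i$ pulses, each of length at least $0.9(\zeta/6)^i$. The first timer of $q_k$ rises from $0$ to at least $h^*=0.8\,\eta^k(\zeta/6)^{k-1}$ and returns to $0$, and it does so $2^{k-1}$ times.

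Proof: On level $0$, 5.4 shows that the clock advances at a rate within $\zeta/4$ of $1$. So does the trigger until it reaches $\kappa$, where it stays. The other three timers have speed at most $\zeta/4$. There is thus one pulse, with length between $0.9$ and $2.1$. Since $t_0(40)>39>17\cdot2.1$, level $0$ is regular.

Suppose level $i-1$ is regular, and measure rates and durations by $t_{i-1}$. By 5.1, $\|f_i\|\le25\,\dot t_{i-1}$. So by 5.3 and 5.4 the clock of level $i$ has rate $1$, and its timer $z_l$ has rate $F_{i-1}-d_l$, each with an error of at most $\zeta/4$. The only exception is that a timer at zero stays there when this rate is negative. Consequently the timers rise at rates in $[0.9,12]$ during a pulse. Outside the pulses, the positive timers fall at rates in $[0.8,2.2]$.

Consider a pulse of length $\ell$ which begins with all four timers at zero, and count time from its beginning. At time $\ell$ the timers lie in $[0.9\ell,12\ell]$. They have all returned to zero by time $16\ell$, and no further pulse begins before $17\ell$. As the timers start at zero, it follows that every pulse begins with all timers at zero.

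While both of the timers concerned are positive, $z_2-z_1$ and $z_4-z_3$ grow at rates in $[\zeta/2,3\zeta/2]$, and $z_3-z_2$ grows at a rate of at least $0.9$. Hence the timers vanish at times

$$\ell<T_1<T_2<T_3<T_4\le16\ell.$$

Moreover $z_2(T_1)$ and $z_4(T_3)$ lie in $[\zeta\ell/2,24\zeta\ell]$, and $z_3(T_2)\ge0.9\ell$. Dividing by the rates of fall gives

(5.7) $\qquad T_2-T_1,\ T_4-T_3\in[\zeta\ell/5,\ 30\zeta\ell],\qquad T_3-T_2\ge0.4\ell.$

Now $Y_i=5(z_1-z_2)+5(z_3-z_4)$. A pair whose members are both positive or both zero contributes at most $7.5\zeta$ in absolute value to its rate. On $(T_1,T_2)$ and $(T_3,T_4)$ one pair has only its second member positive, and that pair contributes between $4$ and $11$. So $F_i\in[3,12]$ on these two intervals, and $|F_i|\le0.1$ outside all such intervals.

Measured by $t_i$, the two new pulses have lengths in $[\zeta\ell/6,31\zeta\ell]$. Each is followed by an interval without a pulse of length at least $0.39\ell>16\cdot31\zeta\ell$. This completes the induction.

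The last assertion follows because each pulse of length $\ell$ on level $k-1$ raises the first timer of $w_k$ to at least $0.9\ell$.

Q.E.D.

## 6. The Maximum Flow Example

We now reproduce the path of section 5 exactly in a network with $O(k)$ arcs. The direction of steepest feasible descent for maximum flow is an electrical current, in which every arc is a unit resistor that blocks at its bounds. The following lemma supplies a sparse circuit with the metric $H$.

(6.1) **Lemma.** There is a choice of $\eta$ satisfying 5.2 such that for every $k$ there is a symmetric matrix $M$ with these properties.

(a) Its index set $V$ has $O(k)$ elements and contains the set $P$ of coordinates of $q$.

(b) Its entries lie in a finite set of rationals independent of $k$. Each row has at most $20$ nonzero entries off the diagonal, and each row of $M-I$ has absolute sum at most $1/100$.

(c) The $P\times P$ block $Z$ of $M^{-1}$ satisfies $I+2Z=3H$.

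Proof: Let $\eta=\xi^2$ with $\xi$ a small positive rational. Form a matrix $W$ with one column for each unordered pair $\{\nu,\omega\}$ such that $E_{\nu\omega}\ne0$. This column has $\xi$ in row $\nu$, $-\frac32\xi E_{\nu\omega}$ in row $\omega$, and zeros elsewhere. Off the diagonal $WW'$ equals $-\frac32\eta E$. So there is a diagonal matrix $D=I+O(\xi^2)$ with $D^{-1}+WW'=I-\frac32\eta E$. Put

$$M=\begin{pmatrix}D&DW\\W'D&I+W'DW\end{pmatrix}.$$

If $M(y,z)=(w,0)$, then $D(y+Wz)=w$ and $z=-W'w$. Thus $y=(D^{-1}+WW')w$, which proves (c).

A row of $E$ has at most $10$ nonzero entries, all taken from $K$. This gives (a) and the assertions about the entries of $M$. The entries of $M-I$ are $O(\xi)$ uniformly in $k$, so the rest of (b) holds for small $\xi$.

Q.E.D.

The next estimate is the usual one for monotone operators (Brézis [1973]), with an error term.

(6.2) **Lemma.** In a maximum flow problem let $y(\tau)$ be a feasible piecewise linear path with $\dot y=-c-\sum u_i^*a_i$, where $u_i^*\ge0$ and $u_i^*s_i(y)=0$. Let $x(\tau)$, with $x(0)=y(0)$, consist of Kuhn Tucker steps with tolerances at most $\varepsilon$, a step with parameter $\lambda$ taking time $\lambda$. Then $\|x(\tau)-y(\tau)\|^2\le2n^3\varepsilon\tau$ while both paths are defined.

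Proof: By Carathéodory's theorem the multipliers $u$ of a step can be supported on independent normals. Since $\|\sum u_ia_i\|=\|v-c\|\le\|c\|$, 2.6 gives $u_i\le n\|c\|$. Hence $\sum u_i\le n^3$. By 2.3, the slacks with $u_i>0$ remain constant during the step, and so remain at most $\varepsilon$. Therefore

$$\tfrac12\tfrac{d}{d\tau}\|x-y\|^2=\sum_i(u_i-u_i^*)\big(s_i(x)-s_i(y)\big)\le\sum_iu_is_i(x)\le n^3\varepsilon .$$

Q.E.D.

Proof of Theorem 3.3: We construct a circuit, describe currents in it, convert it to a network, and count the steps.

*The circuit.* By 6.1(b) and greedy coloring, we can assign to each $\nu\in V$ one of the $21$ multiples $\bar\pi_\nu$ of $1/60$ in $[1/3,2/3]$ so that distinct $\nu,\omega$ with $M_{\nu\omega}\ne0$ receive different values. Put $\alpha=1/2000$ and $J=\frac32\alpha M(e,0)$, and define

(6.3) $\qquad \gamma_\nu=M_{\nu\nu}-\sum_{\omega\ne\nu}|M_{\nu\omega}|,\qquad \sigma_\nu^\pm=\gamma_\nu\bar\pi_\nu+\sum_{\omega\ne\nu}|M_{\nu\omega}|(\bar\pi_\nu-\bar\pi_\omega)\pm J_\nu.$

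Since $|\gamma_\nu-1|\le1/100$ and $\|J\|\le5\alpha$, we have $0<\sigma_\nu^\pm<\gamma_\nu$.

The circuit has a source, a sink, and two nodes $\nu^+,\nu^-$ for each $\nu\in V$. Doubling the nodes to obtain couplings of either sign is the device of Gremban [1996]. There are three kinds of conductor.

(i) Each $\nu^\pm$ has a conductor from the source with conductance $\sigma_\nu^\pm$, and one to the sink with conductance $\gamma_\nu-\sigma_\nu^\pm$.

(ii) Each pair $\nu\ne\omega$ with $M_{\nu\omega}\ne0$ has two conductors of conductance $|M_{\nu\omega}|$. They join $\nu^\pm$ to $\omega^\pm$ if $M_{\nu\omega}<0$, and $\nu^\pm$ to $\omega^\mp$ if $M_{\nu\omega}>0$. Both are directed toward the smaller value of $\bar\pi$.

(iii) Each $\nu\in P$ has a *valve*, a conductor of conductance $1$ directed from $\nu^+$ to $\nu^-$.

This directed graph is acyclic.

*The currents.* Let $0\le\tau\le\bar\tau=40/\alpha$, and evaluate $q$, $\dot q$ and $h$ at time $\alpha\tau$. Define

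(6.4) $\qquad \pi=\tfrac32\alpha(e,0)-\alpha M^{-1}(\dot q,0).$

Give the source potential $1$, the sink potential $0$, and $\nu^\pm$ potential $\bar\pi_\nu\pm\pi_\nu$. Let each conductor of kind (i) or (ii) carry its conductance times its potential drop. These currents are positive, since $\|\pi\|\le9\alpha<1/120$. Let the valve of $\nu$ carry the current $\alpha\dot q_\nu$.

By 6.3, the net current leaving $\nu^\pm$ through conductors of kinds (i) and (ii) is $\pm(M\pi-J)_\nu$. By 6.4 this is $\mp\alpha\dot q_\nu$ for $\nu\in P$ and $0$ otherwise. Current is therefore conserved. By 6.1(c), the potential drop across a valve minus its current is

(6.5) $\qquad 2\pi_\nu-\alpha\dot q_\nu=3\alpha(e-H\dot q)_\nu=3\alpha(h_\nu-\dot q_\nu).$

*The network.* The conductances lie in a finite set of positive rationals independent of $k$. Let $N$ bound their numerators and denominators, and put $R=100N(\bar\tau+1)$.

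Keep the valve of the trigger as a single arc. Replace every other conductor, of conductance $N_1/N_2$ in lowest terms, by $RN_1$ internally disjoint directed paths of $RN_2$ arcs each. The resulting network is acyclic, has $O(k)$ arcs, and does not depend on $\kappa$. Given the capacities, let $\kappa$ be the capacity of the trigger arc.

Divide each current equally among its paths and interpolate the potentials linearly along them. Let $y(\tau)$ be the integral of these currents from $0$ to $\tau$. The arcs of the valve of $\nu$ then carry the flow $q_\nu/R$, except that the trigger arc carries $q_\nu$. Every arc other than the trigger arc carries a flow in $[0,\bar\tau/R]$. So $y$ is feasible.

On an arc of kind (i) or (ii), $\dot y$ equals the potential drop. On a valve arc, 6.5 and 5.3 show that $\dot y$ exceeds the drop only when the flow is zero, and is less than the drop only when the arc is saturated. The vector of drops is $-c$ plus a combination of the normals of the conservation equations. Hence $y$ satisfies the hypothesis of 6.2.

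*The count.* Let $x$ be the path formed by the given steps. Since $n=O(k)$ and $h^*\ge2^{-O(k)}$, Lemma 6.2 shows that for a sufficiently large $C$, independent of $k$,

(6.6) $\qquad \|x(\tau)-y(\tau)\|\le h^*/(3R)\le1/R\quad$ for all $\tau\le\bar\tau$ at which $x$ is defined.

Suppose $x$ were defined on all of $[0,\bar\tau]$. Take an arc in the valve of the first timer of $q_k$. By 5.6 and 6.6, the flow $x$ on this arc would alternately increase and decrease, $2^{k-1}$ times each. That requires at least $2^k$ steps.

So $x$ ends before time $\bar\tau$, and each arc leaving the source then carries at most $(\bar\tau+1)/R$. There are at most $2|V|RN$ such arcs, so the value of the flow is at most $2|V|R/100$. On the other hand, each of the $2|V|$ nodes $\nu^\pm$ has at least $R$ paths of its own from the source and $R$ to the sink. The maximum flow is therefore at least $2|V|R$.

Q.E.D.

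Remark: The constant $C$ is very large. The theorem determines the order of the exponent but says nothing about networks of practical size.

## 7. Applications To Other Algorithms

The dual of the uncapacitated minimum cost flow problem with supplies $d_i$ and arc costs $\ell_{ij}>0$ is

(7.1) $\qquad \max\ \sum d_iy_i\quad$ subject to $y_i-y_j\le\ell_{ij}$ for every arc $(i,j)$.

The least squares primal-dual algorithm is steepest feasible ascent on 7.1. We treat it together with its analogues in the other $\ell_r$ norms.

Fix $1<r<\infty$ and put $\psi(t)=\mathrm{sign}(t)|t|^{1/(r-1)}$. Up to a positive factor, the steepest direction is the unique $w$ which maximizes $\sum(d_iw_i-|w_i|^r/r)$ subject to $w_i\le w_j$ on the tight arcs. A vector satisfying these inequalities is that maximizer exactly when there is a flow $u\ge0$, supported on tight arcs with $w_i=w_j$, such that

(7.2) $\qquad w_i=\psi(d_i-\text{net outflow of }u\text{ at }i)\quad$ for all $i$.

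Truncating $w$ shows that $|w_i|\le\psi(\max_j|d_j|)$. As before we follow the path $\dot y=w$. It has finitely many pieces, by the remark after 2.5 applied in the dual norm.

(7.3) **Theorem.** For fixed $r$ and every $k\ge1$ there is a feasible minimum cost flow problem with $2k+2$ nodes, and integer data of length polynomial in $k$, on which $\ell_r$ steepest feasible ascent for 7.1 from $y=0$ takes at least $2^k$ steps.

Proof: At first we ignore the requirement $\sum d_i=0$. Begin with one node of supply $0$, and put $D=T=1$. Suppose we have a network of $N=2k+1$ nodes, with $|d_i|\le D$, whose path has at least $2^k-1$ breakpoints in $(0,T)$. We add two nodes which return the old nodes to their starting configuration once.

Let $\lambda\ge2$ be a fixed integer with $\psi(\lambda)\ge2$, and put $S=(2N+1)\lambda D$. Add a node $A$ of supply $S$ and a node $B$ of supply $-3S$. Add an arc $(A,i)$ of cost $\ell_1$ for every old node $i$, and an arc $(A,B)$ of cost $\ell_2$. Here $\ell_1$ and $\ell_2$ are the least integers with

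$$\ell_1>2\psi(S)T,\qquad \ell_2>2\psi(3S)\ell_1 .$$

No new arc becomes tight by time $T$, so until then the old nodes follow their former path.

While $(A,B)$ is slack, let $G$ be the set of old nodes $i$ with $(A,i)$ tight. They have the least $y_i$ among the old nodes, so no tight arc starts in $G$. Condition 7.2 is then satisfied by the following direction.

- The nodes of $G\cup\{A\}$ move together with velocity $\psi(\bar d)$, where $\bar d\ge\lambda D$ is their mean supply. The flow on $(A,i)$ is $\bar d-d_i$ for $i\in G$.
- The other old nodes follow the steepest direction of the subnetwork they induce, with speeds at most $\psi(D)$.
- The node $B$ has velocity $-\psi(3S)$.

Thus $G$ only grows, and each slack arc $(A,i)$ loses slack at a rate of at least $\psi(D)\ge1$. By time $\ell_1$ all old nodes are in $G$, and their coordinates are equal.

The arc $(A,B)$ becomes tight at some time in $(\ell_1,\ell_2]$. From then on it carries the flow $2S$, and $A$ and $B$ have velocity $-\psi(S)<-\psi(D)$. The arcs $(A,i)$ are released, and the old nodes repeat a translate of their former path. There are therefore at least $2^{k+1}-1$ breakpoints before time $\ell_2+T$, which completes the induction.

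In each stage $D$ is multiplied by $O(k+1)$ and $T$ by $O(\psi(3S)^2)$, so the data have polynomial length. Finally add a node of supply $-\sum d_i$, joined in both directions to all the others. Give these arcs the least integer cost exceeding $2\psi(ND)T$, for the final values of $N$, $D$ and $T$. The flow problem is now feasible, and the new arcs stay slack until time $T$.

Q.E.D.

If one coordinate is fixed at zero, the program just constructed is bounded and totally unimodular. The algorithm of section 4 therefore solves it, as it does the example of section 6, in a number of steps polynomial in $k$.
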